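# On a Hierarchy of Dual Problems of Scheduling Jobs to Minimize the Maximum Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the strongly NP-hard problem of scheduling $n$ jobs with integer release dates and processing times on one machine so that the largest of their non-decreasing penalties is minimal. Lazarev, Pravdivets and Werner bounded the optimum from below by the values of a dual and an inverse problem. We extend their dual problem to a hierarchy of lower bounds, which starts at or above both values and ends at the optimum. Up to a polynomial factor, the bound of order $k$ is computed in time $2^k$ for independent jobs and in time $2^{O(k)}$ under arbitrary precedence constraints. For maximum lateness, its error is smaller than the $(k+1)$-th largest processing time. For independent jobs with delivery times, we obtain an approximation scheme with running time $O(n)+2^{1/\varepsilon}(1/\varepsilon)^{O(1)}$, improving on $O(n)+(1/\varepsilon)^{O(1/\varepsilon)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to a factor $O(\log(1/\varepsilon))$.

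**Keywords:** single-machine scheduling; maximum penalty; dual problem; lower bound; fixed-parameter algorithm; approximation scheme

**MSC:** 90B35; 90C39; 68W25

## 1. Introduction

A set $N$ of $n$ jobs is to be processed without preemption on one machine, which is available from time $0$. Job $j$ has an integer release date $r_j\ge0$, an integer processing time $p_j\ge1$ and a non-decreasing penalty function $\varphi_j$. A strict partial order $\prec$ may prescribe precedence constraints. If there are none, the jobs are called independent. With $C_j$ denoting the completion time of job $j$, the problem $1|r_j,prec|\varphi_{\max}$ is to minimize

$$\varphi_{\max}=\max_{j\in N}\varphi_j(C_j).$$

The choice $\varphi_j(t)=t-d_j$ with due dates $d_j$ gives the maximum lateness. The equivalent form $\varphi_j(t)=t+q_j$, with integer delivery times $q_j\ge0$, is used to measure relative errors. These cases are strongly NP-hard even for independent jobs [1].

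Continuing the work in [3], Lazarev, Pravdivets and Werner [2] showed for independent jobs that a dual problem and, for lateness, an inverse problem are solvable in $O(n^2)$ time and bound the optimum from below. Neither bound comes with an error estimate. In this paper, we introduce a dual problem of order $k$, for $k=0,\dots,n$, whose value is at least as large as both, and we estimate its error. Our main result is that this problem can be solved exactly in time single-exponential in $k$ and otherwise polynomial, for arbitrary penalties and precedence constraints. All orders $k=O(\log n)$ are therefore polynomially solvable.

The standard lower bound is the preemptive optimum, which can be found in $O(n^2)$ time [4] and underlies Carlier's branch and bound algorithm [5]. For maximum lateness, it has been strengthened by Della Croce and T'kindt [6] and, by restricting preemption, by Gharbi and Labidi [7]. Our bounds also restrict preemption. They are never below the preemptive optimum, but we do not claim that a fixed order dominates the bounds of [6,7].

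Lower bounds of guaranteed quality come from approximation algorithms for the problem with delivery times. Potts [8] obtained the ratio $3/2$. Hall and Shmoys gave polynomial approximation schemes for independent jobs [9] and for precedence constraints [10]. One scheme of [9], like those of [11], enumerates $n^{O(k)}$ ways of placing $k$ long jobs. For independent jobs, the best worst-case running time known to us is $O(n)+(1/\varepsilon)^{O(1/\varepsilon)}$, due to Mastrolilli [12]. Vakhania's more recent scheme [13] has a factorial dependence on an instance parameter smaller than $1/\varepsilon$. We reduce the exponential term to $2^{1/\varepsilon}$ and prove a nearly matching conditional lower bound.

Among the special cases with independent jobs, processing times in $\{1,p\}$ lead to a polynomial problem [14], whereas any two fixed non-unit processing times lead to an NP-hard one [15]. Parameterized results under precedence constraints are collected in [16]. Our results imply that $1|r_j,prec|\varphi_{\max}$ is fixed-parameter tractable in the number of jobs with $p_j>1$. The algorithm builds on the block decompositions for fully preemptive problems in [4,17] and on fast subset convolution [18]. The new point is that a block decomposition with few states survives when some jobs may not be interrupted.

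Section 2 defines the hierarchy and estimates its error, and Section 3 shows how to compute it. Section 4 contains the approximation scheme and the lower bound on its running time. In Section 5, the two original problems of [2] are solved in $O(n\log n)$ time. Section 6 concludes the paper.

## 2. The Dual Problem of Order $k$

Let $\Pi(N)$ be the set of sequences $\pi=(j_1,\dots,j_n)$ that respect $\prec$. Each job of a sequence starts as early as possible. The optimal value and the values of the dual and inverse problems are

$$\mu^*=\min_{\pi\in\Pi(N)}\max_{j\in N}\varphi_j(C_j(\pi)),\qquad \nu^*=\min_{\pi\in\Pi(N)}\varphi_{j_n}(C_{j_n}(\pi)),\qquad \lambda^*=\max_{\pi\in\Pi(N)}\min_{j\in N}\varphi_j(C_j(\pi)).$$

For independent jobs, $\nu^*$ equals $\max_l\min_\pi\varphi_{j_l}(C_{j_l}(\pi))$ by Lemma 1 of [2], which explains its name.

We write $p(J)=\sum_{j\in J}p_j$ and $H=\max_j r_j+p(N)$. Every sequence is completed by time $H$. Arithmetic operations, including integer division, and evaluations and comparisons of penalties are counted at unit cost.

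Divide $[0,H]$ into unit slots $[t,t+1]$. For $K,J\subseteq N$, a *$K$-schedule* of $J$ gives $p_j$ slots to every job $j\in J$ and uses no slot twice. Denoting by $S_j$ and $C_j$ the start and completion times, we require the following:

- $S_j\ge r_j$ for all $j\in J$;
- $C_i\le S_j$ for all $i,j\in J$ with $i\prec j$;
- every job of $K\cap J$ receives consecutive slots.

Order the jobs so that their processing times are $p_{(1)}\ge\dots\ge p_{(n)}$, and let $K_k$ consist of the first $k$ jobs. Put $\delta_k=p_{(k+1)}-1$ for $k<n$, and $\delta_n=0$. Let $\Sigma_k$ be the set of $K_k$-schedules of $N$ in which the job completed last is also uninterrupted. The *dual problem of order $k$* is to find

$$\nu^{(k)}=\min_{\sigma\in\Sigma_k}\max_{j\in N}\varphi_j(C_j(\sigma)). \tag{1}$$

This relaxation keeps the uninterrupted last job that determines $\nu^*$. In addition, it counts the penalties of all jobs and forbids interrupting the $k$ longest ones.

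To remove interruptions, we use *Jackson's rule* with integer windows $[\alpha_j,\beta_j]$. Whenever the machine is free at time $t$ and some unscheduled job has $\alpha_j\le t$, the rule starts such a job with the smallest $\beta_j$. The next lemma is a form of the classical interference-job argument [5,8,9].

**Lemma 1.** *Let $\sigma$ be a $K_k$-schedule of $N$. Suppose that $r_j\le\alpha_j\le S_j(\sigma)$ and $\beta_j\ge C_j(\sigma)$ for all $j$, and that $[\alpha_j,\beta_j]=[S_j(\sigma),C_j(\sigma)]$ for $j\in K_k$. Then Jackson's rule completes every job $j$ by time $\beta_j+\delta_k$.*

**Proof.** In the schedule produced by the rule, take the longest run $A$ of jobs that ends with $j$, has no idle time, and satisfies $\beta_i\le\beta_j$ for all $i\in A$. Let it start at $t$, so that $j$ is completed at $t+p(A)$.

If no job ends at $t$, then $\alpha_i\ge t$ for all $i\in A$. Hence $\sigma$ processes $A$ within $[t,\beta_j]$, and $t+p(A)\le\beta_j$.

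Otherwise, a job $c$ with $\beta_c>\beta_j$ ends at $t$. No job of $A$ was available when $c$ started, so $\alpha_i\ge t-p_c+1$ for all $i\in A$. This gives $t+p(A)\le\beta_j+p_c-1$. Moreover, $\alpha_c<\alpha_j<\beta_j<\beta_c$, so $c$ does not fill its window in $\sigma$. Thus $c\notin K_k$ and $p_c-1\le\delta_k$. □

**Theorem 1.** *For the problem $1|r_j,prec|\varphi_{\max}$,*

$$\max\{\nu^*,\lambda^*\}\le\nu^{(0)}\le\nu^{(1)}\le\dots\le\nu^{(n)}=\mu^*. \tag{2}$$

*From any $\sigma\in\Sigma_k$, one obtains in polynomial time a sequence $\pi\in\Pi(N)$ with $C_j(\pi)\le C_j(\sigma)+\delta_k$ for all $j$. In particular:*

1. *if at most $k$ jobs have $p_j>1$, then $\nu^{(k)}=\mu^*$;*
2. *for maximum lateness, $\mu^*\le\nu^{(k)}+\delta_k$;*
3. *for delivery times, $\mu^*\le\left(1+\frac1{k+1}\right)\nu^{(k)}$.*

**Proof.** We have $\Sigma_0\supseteq\dots\supseteq\Sigma_n$. The set $\Sigma_n$ consists of non-preemptive schedules and contains an optimal one. This proves (2) except for its first inequality.

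The first job $j$ of any sequence is completed at $r_j+p_j$, and no schedule completes it earlier. Hence $\lambda^*\le\nu^{(0)}$.

Let $\sigma$ attain $\nu^{(0)}$ and have last job $\ell$. Sequence the jobs by increasing $S_j(\sigma)$. This sequence respects $\prec$ and ends with $\ell$. For some $j$, its makespan equals

$$r_j+p(\{i:S_i(\sigma)\ge S_j(\sigma)\}),$$

which is at most $C_\ell(\sigma)$. Therefore $\nu^*\le\varphi_\ell(C_\ell(\sigma))\le\nu^{(0)}$.

For $\sigma\in\Sigma_k$, apply Lemma 1 with $[\alpha_j,\beta_j]=[S_j(\sigma),C_j(\sigma)]$ for all jobs. If $i\prec j$, then $\alpha_i<\alpha_j$ and $\beta_i<\beta_j$, so the rule sequences $i$ before $j$. This gives $\pi$, and statements 1 and 2 follow. Statement 3 follows from $\mu^*\le\nu^{(k)}+\delta_k$ and $(k+1)\delta_k\le p(N)\le\nu^{(k)}$. □

For example, take three independent jobs with $(r_j,p_j,d_j)$ equal to $(0,2M,2M+1)$, $(M,1,M+1)$ and $(4M,1,4M+1)$, where $M\ge1$. For maximum lateness, $\nu^*$, $\lambda^*$ and the preemptive optimum are all zero, while $\nu^{(1)}=\mu^*=M$.

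## 3. Solution of the Dual Problem of Order $k$

We first solve the following *feasibility problem*. Given $K\subseteq N$ with $|K|=k$ and integer deadlines $D_j\le H$, find a $K$-schedule of $N$ that meets the deadlines, or show that none exists. Here $H$ may be any integer larger than all release dates. Up to Theorem 2, a *schedule* means a $K$-schedule that meets the deadlines. The jobs of $K$ are called *rigid*, and the others *flexible*.

Replace $r_j$ by $\max\{r_i:i\preceq j\}$ and $D_j$ by $\min\{D_i:j\preceq i\}$. The schedules of $N$ do not change, and both quantities become non-decreasing along $\prec$. Number the flexible jobs $1,\dots,m$ by non-decreasing deadlines, breaking ties consistently with $\prec$. Put

$$R=\{0,H\}\cup\{r_j:j\in N\},\qquad e(a,J)=a+p(J).$$

A pair $(a,J)$ with $a\in R$ is a *block* if $J$ has a schedule that occupies exactly the interval $[a,e(a,J)]$. A *decomposition* of $J$ is a sequence of pairs $(a_0,J_0),\dots,(a_s,J_s)$ with $a_0<\dots<a_s$ in $R$ such that:

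- $J$ is the disjoint union of the sets $J_t$, which may be empty;
- $e(a_t,J_t)\le a_{t+1}$ for $t<s$;
- no job of $J_t$ has a predecessor in a later set.

We define *derivable* pairs by three rules.

**(R0)** The pair $(a,\emptyset)$ is derivable for every $a\in R$.

**(R1)** Let $i\in J$ be rigid and have no successor in $J$. If $(a,J\setminus\{i\})$ is derivable and $r_i+p_i\le e(a,J)\le D_i$, then $(a,J)$ is derivable.

**(R2)** Let $h\in J$ be flexible and have no successor in $J$. Suppose that $J\setminus\{h\}$ has a decomposition into derivable pairs such that $a_0=a$, the set $J_0$ contains all predecessors of $h$ in $J$, and

$$r_h\le e(a_0,J_0),\qquad e(a_s,J_s)\le e(a,J)\le D_h. \tag{3}$$

Then $(a,J)$ is derivable.

**Lemma 2.** *Every derivable pair is a block. Hence a decomposition of $N$ into derivable pairs yields a schedule of $N$.*

**Proof.** We use induction on the derivation. In (R1), append job $i$. In (R2), the blocks of the decomposition lie in $[a,e(a,J)]$ and leave exactly $p_h$ of its slots idle. These slots lie in $[e(a_0,J_0),e(a,J)]$. By (3), they are within $[r_h,D_h]$, and they come after all predecessors of $h$ in $J$. Assign them to $h$. The last statement follows by concatenating the blocks. □

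For the converse, we show that a small family of job sets suffices. For an integer $c$ and $U\subseteq K$, let

$$I(c,U)=U\cup\{j\notin K:\ r_j<c\text{ and all rigid predecessors of }j\text{ lie in }U\}.$$

This set is monotone in both arguments. We consider the sets

$$J(L;a,U;b,U')=L\cap\big(I(b,U')\setminus I(a,U)\big), \tag{4}$$

where $K\subseteq L\subseteq N$, $a\le b$ are in $R$, and $U\subseteq U'\subseteq K$. The rigid jobs of (4) are those of $U'\setminus U$. Note that $N=J(N;0,\emptyset;H,K)$.

A *left move* either shifts a rigid job by one unit into the idle slot just before it, or transfers one unit of a flexible job to an earlier idle slot. It is allowed only if the result is again a schedule.

**Lemma 3.** *Let $J=J(L;a,U;b,U')$ with $a<b$ have a schedule within $[a,b]$. Left moves within $[a,b]$ transform this schedule into a concatenation of blocks $(a_0,J_0),\dots,(a_s,J_s)$ that form a decomposition of $J$ and satisfy*

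$$J_t=J(L;a_t,U_t;a_{t+1},U_{t+1}),\qquad e(a_t,J_t)\le a_{t+1}\qquad(0\le t\le s), \tag{5}$$

*where $a=a_0<\dots<a_{s+1}=b$ and $U=U_0\subseteq\dots\subseteq U_{s+1}=U'$.*

**Proof.** Apply left moves until none is possible. This process is finite, because every move decreases the sum of the start times of the busy slots. Let $a_1<\dots<a_s$ be the times $c$ with $a<c<b$ such that $[c-1,c]$ is idle and $[c,c+1]$ is busy. Fix $c=a_t$, and let $U_t$ consist of $U$ and the rigid jobs of $J$ processed before $c$.

We claim that the jobs of $J\cap I(c,U_t)$ are completed by $c-1$, while all other jobs of $J$ start at or after $c$. This is clear for rigid jobs.

Suppose that a flexible job $j\in J$ has a unit before $c$. Then $r_j<c$. Since $j\in I(b,U')$, each rigid predecessor of $j$ lies in $U$ or in $J$, and in the latter case it is processed before $c$. Thus $j\in I(c,U_t)$.

Now suppose that some flexible job $j\in J\cap I(c,U_t)$ has a unit after $c$, and choose $j$ minimal with respect to $\prec$. By transitivity and the monotonicity of the release dates, all predecessors of $j$ lie in $I(c,U_t)$. Those in $J$ are therefore completed by $c-1$. As $r_j\le c-1$, the unit can be moved into $[c-1,c]$. This contradiction proves the claim.

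By the claim, the job occupying $[c,c+1]$ starts at $c$. Its predecessors in $J$ are completed by $c-1$. Since it cannot be moved to the left, its release date is $c$, and so $c\in R$.

The busy slots in each interval $[a_t,a_{t+1}]$ form an initial part of that interval. The claim and the monotonicity of $I$ now give (5). □

Let $P(V)$ be the set of flexible predecessors of the jobs in $V$. Let $\mathcal L$ be the family of all sets

$$K\cup\{1,\dots,h\}\cup P(V)\cup\big(P(\{i\})\cap\{1,\dots,g\}\big) \tag{6}$$

with $0\le g,h\le m$, $V\subseteq K$ and $i\in N$. Let $\mathcal J$ be the family of all sets (4) with $L\in\mathcal L$. Then $|\mathcal J|\le8^k(n+2)^5$.

**Lemma 4.** *If $N$ has a schedule, then $N$ has a decomposition into derivable pairs with $a_0=0$. The derivations can be chosen so that the job set of every pair, and every union $J_0\cup\dots\cup J_t$ in every decomposition used, belongs to $\mathcal J$.*

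**Proof.** Fix a schedule $\sigma$ of $N$.

*Step 1: the priority order.* For a flexible job $j$, put

$$E_j=\min\big(\{D_j\}\cup\{S_i(\sigma):i\in K,\ j\prec i\}\big).$$

Then $C_j(\sigma)\le E_j\le D_j$. Order the flexible jobs lexicographically by $(E_j,j)$. This *priority order* is consistent with $\prec$.

The union of $K$ and any initial segment of this order belongs to $\mathcal L$. This is obvious for the empty segment. If the segment ends with job $g$ and $t=E_g$, then it consists of the following flexible jobs:

- the jobs $j$ with $D_j<t$, or with $D_j=t$ and $j\le g$, which form a set $\{1,\dots,h\}$;
- the predecessors of the rigid jobs that start before $t$ in $\sigma$;
- the predecessors $j\le g$ of the rigid job that starts at $t$ in $\sigma$, if there is one.

This is the form (6).

*Step 2: regular pairs.* We say that a schedule $\rho$ of $J$ *follows* $\sigma$ if, for all $j\in J$ and $i\in J\cap K$,

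$$C_j(\rho)\le C_j(\sigma),\qquad\text{and}\qquad C_j(\sigma)\le S_i(\sigma)\ \Longrightarrow\ C_j(\rho)\le S_i(\rho). \tag{7}$$

Deleting jobs preserves (7). So do left moves, since they increase no completion time and shift a rigid job only into an idle slot.

Call $(a,J)$ *regular* if the following conditions hold:

- $J=J(L;a,U;b,U')$, where $L$ is the union of $K$ and an initial segment of the priority order;
- $a<b$ and $e(a,J)\le b$;
- $J$ has a schedule that follows $\sigma$ and occupies exactly $[a,e(a,J)]$.

*Step 3: every regular pair has a derivation consisting of regular pairs.* We use induction on $|J|$. The empty set is covered by (R0). Otherwise, let $\rho$ be the schedule in the definition of regularity, and let $j$ occupy its last slot.

Suppose that $j$ is rigid. It has no successor in $J$, and $r_j+p_j\le e(a,J)\le D_j$. The set $I(b,U')\setminus I(b,U'\setminus\{j\})$ contains only $j$ and successors of $j$. Hence

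$$J\setminus\{j\}=J(L;a,U;b,U'\setminus\{j\}).$$

The pair $(a,J\setminus\{j\})$ is therefore regular, and (R1) applies.

Suppose that $j$ is flexible, and let $h$ be the last flexible job of $J$ in the priority order. Then

$$e(a,J)=C_j(\rho)\le C_j(\sigma)\le E_j\le E_h\le D_h. \tag{8}$$

Job $h$ has no flexible successor in $J$. If it had a rigid successor $i\in J$, then (8) would give $C_j(\sigma)\le E_h\le S_i(\sigma)$. By (7), job $i$ would come after $j$ in $\rho$, which is impossible.

Let $L'$ consist of $K$ and the jobs before $h$ in the priority order. Then $J\setminus\{h\}=J(L';a,U;b,U')$. Delete $h$ from $\rho$ and apply Lemma 3. This gives a decomposition of $J\setminus\{h\}$ into regular pairs, to which the induction hypothesis applies.

The interval $[a,S_h(\rho)]$ has no idle slot, so left moves do not change it. Therefore $e(a_0,J_0)\ge S_h(\rho)\ge r_h$, and $J_0$ contains all predecessors of $h$ in $J$. No completion time has increased, so $e(a_s,J_s)\le e(a,J)$. Together with (8), this shows that (R2) applies.

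*Step 4: conclusion.* Lemma 3, applied to $\sigma$ and $N=J(N;0,\emptyset;H,K)$, decomposes $N$ into regular pairs. By Step 1, the job set of every regular pair belongs to $\mathcal J$. Every decomposition used has the form (5) with $L\in\mathcal L$, so

$$J_0\cup\dots\cup J_t=J(L;a_0,U_0;a_{t+1},U_{t+1})\in\mathcal J.$$

□

**Lemma 5.** *The feasibility problem can be solved in $2^{O(k)}n^{O(1)}$ operations.*

**Proof.** Examine the pairs $(a,J)\in R\times\mathcal J$ by increasing $|J|$, and mark a pair when one of the following tests derives it from marked pairs. Rules (R0) and (R1) are tested directly.

For (R2), form a directed graph with vertices $(c,M)\in R\times\mathcal J$. There is an arc from $(c,M)$ to $(c',M')$ if:

- $c<c'$ and $M\subseteq M'$;
- the pair $(c,M'\setminus M)$ is marked and $e(c,M'\setminus M)\le c'$;
- no job of $M$ has a predecessor in $M'\setminus M$.

A path with at least one arc from $(a,\emptyset)$ to a vertex $(b,J\setminus\{h\})$ gives a decomposition of $J\setminus\{h\}$. The remaining conditions of (R2) involve only $a$, $J$, $h$ and the first and last arcs of the path. We enumerate $h$ and these arcs and test reachability.

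Finally, we search for a path from $(0,\emptyset)$ to $(H,N)$. By Lemma 2, such a path yields a schedule. If a schedule exists, then all decompositions in Lemma 4 correspond to paths, so the search succeeds. The work is polynomial in $n$ and $|\mathcal J|$.

Tracing back the derivation gives the schedule as a list of $O(n^2)$ intervals, since each application of (R1) or (R2) inserts one job in $O(n)$ pieces. □

For independent jobs, the base of the exponential can be reduced to two. For $X\subseteq K$, put

$$F_h(a,b)=\{j\in\{1,\dots,h\}:a\le r_j<b\},\qquad e_h(a,b,X)=a+p(X)+p(F_h(a,b)).$$

Let $\theta_h=r_{h+1}$ for $h<m$, and $\theta_m=0$. For families of subsets of $K$, define

$$\mathcal A*\mathcal A'=\{Y\cup Z:\ Y\in\mathcal A,\ Z\in\mathcal A',\ Y\cap Z=\emptyset\}.$$

Björklund, Husfeldt, Kaski and Koivisto [18] showed that, for integer functions $f$ and $f'$ on the subsets of $K$, all sums $\sum_{Y\subseteq X}f(Y)f'(X\setminus Y)$ can be computed in a total of $O(2^k(k+1)^2)$ operations. The same bound thus holds for one product $*$. Below, $a$, $b$ and $c$ range over $R$.

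---

**Algorithm 1:** Solution of the feasibility problem for independent jobs

For $h=0,1,\dots,m$, carry out steps 1–3.

1. For all $a<b$, initialize a family $\mathcal B_h(a,b)$. If $h=0$, take $\{\emptyset\}$. If $h\ge1$ and $h\notin F_h(a,b)$, take $\mathcal B_{h-1}(a,b)$. Otherwise, take all sets $X$ with $e_h(a,b,X)\le\min\{b,D_h\}$ in
$$\bigcup_{a\le c<b}\{Y\in\mathcal G_{h-1}(a,c):\ c\le e_{h-1}(a,c,Y)+p_h\}*\mathcal B^+_{h-1}(c,b). \tag{9}$$
2. For all $a<b$, examine the sets $X\subseteq K$ by increasing size. Add $X$ to $\mathcal B_h(a,b)$ if some $i\in X$ satisfies $X\setminus\{i\}\in\mathcal B_h(a,b)$ and $r_i+p_i\le e_h(a,b,X)\le\min\{b,D_i\}$. Then put
$$\mathcal B_h^+(a,b)=\{X\in\mathcal B_h(a,b):e_h(a,b,X)\ge\theta_h\}.$$
3. For every $a$, put $\mathcal G_h(a,a)=\{\emptyset\}$. For $b>a$ in increasing order, put
$$\mathcal G_h(a,b)=\bigcup_{a\le c<b}\mathcal G_h(a,c)*\mathcal B_h^+(c,b).$$

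Report that a schedule exists if and only if $K\in\mathcal G_m(0,H)$.

---

**Lemma 6.** *For independent jobs, Algorithm 1 decides the feasibility problem in $O(2^k(k+1)^2n^4)$ operations. If a schedule exists, one can be found in $2^kn^{O(1)}$ operations.*

**Proof.** Here $E_j=D_j$, so the priority order is $1,\dots,m$. For $L=K\cup\{1,\dots,h\}$, the set (4) is $X\cup F_h(a,b)$ with $X=U'\setminus U$.

For $a<b$, step 3 places $X$ in $\mathcal G_h(a,b)$ exactly when $X$ is a disjoint union of sets $X_t\in\mathcal B_h^+(a_t,a_{t+1})$ for some $a=a_0<\dots<a_{s+1}=b$. The pairs $(a_t,X_t\cup F_h(a_t,a_{t+1}))$ then form a decomposition. The end times in a decomposition are non-decreasing, so all of them are at least $\theta_h$ if and only if the first one is.

In (9), the time $c$ plays the role of $a_s$. Cancelling $p(J_s)$ in the condition $e(a_s,J_s)\le e(a,J)$ gives precisely $c\le e_{h-1}(a,c,Y)+p_h$. Thus (9) applies (R2), and step 2 applies (R1). By induction, $X\in\mathcal B_h(a,b)$ implies that $(a,X\cup F_h(a,b))$ is derivable and ends by time $b$. A positive answer is therefore correct by Lemma 2.

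Conversely, suppose that a schedule exists, and let $(a,X\cup F_h(a,b))$ be regular with parameters $L=K\cup\{1,\dots,h\}$ and $b$. The induction in Step 3 of Lemma 4 shows that $X\in\mathcal B_h(a,b)$:

- An empty pair is copied from $\mathcal B_0(a,b)$.
- Rule (R1) is used with unchanged $L$ and $b$, as in step 2.
- Rule (R2) is used for the largest $h'\in F_h(a,b)$, with a decomposition (5) for $L'=K\cup\{1,\dots,h'-1\}$. Hence (9) places $X$ in $\mathcal B_{h'}(a,b)$, from where it is copied to $\mathcal B_h(a,b)$.

Step 4 of Lemma 4 now gives $K\in\mathcal G_m(0,H)$.

The running time is dominated by $O(n^4)$ products. A schedule is recovered in polynomially many tracing steps, each of which tries all $c$ and all $Y\subseteq X$, or all $i\in X$. □

**Theorem 2.** *For arbitrary non-decreasing penalties, the value $\nu^{(k)}$ and a schedule attaining it can be computed in $2^k\operatorname{poly}(n,\log H)$ operations for independent jobs, and in $2^{O(k)}\operatorname{poly}(n,\log H)$ operations under arbitrary precedence constraints.*

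**Proof.** To decide whether $\nu^{(k)}\le y$, find by binary search the largest $D_j\in\{1,\dots,H\}$ with $\varphi_j(D_j)\le y$. If there is none for some job, the answer is negative.

The uninterrupted last job $\ell$ can always be postponed so that it ends at $D_\ell$. Hence $\nu^{(k)}\le y$ if and only if there is a job $\ell$ without successors such that $r_\ell+p_\ell\le D_\ell$ and $N\setminus\{\ell\}$ has a $(K_k\setminus\{\ell\})$-schedule with deadlines $\min\{D_j,D_\ell-p_\ell\}$. This takes at most $n$ applications of Lemma 5 or Lemma 6.

The value $\nu^{(k)}$ equals $\varphi_j(t)$ for some $j$ and some $t\in\{1,\dots,H\}$. For every $j$, find by binary search the least such $t$ with $\nu^{(k)}\le\varphi_j(t)$, if there is one. The smallest of the resulting penalties is $\nu^{(k)}$. □

## 4. The Problem with Delivery Times

We now turn the hierarchy into an approximation scheme. The rounding and grouping in the proof are standard [9,12]. The gain comes from Lemmas 5 and 6.

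**Theorem 3.** *Let $\varphi_j(t)=t+q_j$ with integers $q_j\ge0$, and let $0<\varepsilon\le1/2$. One can compute a lower bound $\gamma\le\mu^*$ and a non-preemptive schedule of value at most $(1+\varepsilon)\gamma$ in*

$$O(n)+2^{1/\varepsilon}(1/\varepsilon)^{O(1)}$$

*operations for independent jobs, and in $2^{O(1/\varepsilon)}\operatorname{poly}(n,\log H)$ operations under precedence constraints.*

**Proof.** Put $k=\lceil1/\varepsilon\rceil$. If $k>n$, read $K_k$, $\delta_k$ and $\nu^{(k)}$ as $K_n$, $\delta_n$ and $\nu^{(n)}$. Under precedence constraints, apply Theorems 1 and 2 with $\gamma=\nu^{(k)}$.

For independent jobs, find $K_k$ by linear-time selection, and put

$$\Delta=\max\{p(N),\max_jr_j,\max_jq_j\},\qquad g=\left\lceil\frac{\Delta}{3k(k+1)}\right\rceil.$$

Then $\Delta\le\mu^*\le3\Delta$. Round $r_j$ and $q_j$ down to multiples $r_j'$ and $q_j'$ of $g$. Merge the jobs outside $K_k$ that have the same pair $(r_j',q_j')$ by adding their processing times. These jobs may be interrupted, so merging does not affect feasibility. Only $O(k^4)$ jobs remain.

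Use Lemma 6 to find the least positive multiple $y$ of $g$ for which a $K_k$-schedule with release dates $r_j'$ and deadlines $\min\{H,y-q_j'\}$ exists. Every multiple that is at least $\mu^*$ has this property. Hence $O(k^2)$ tests suffice, and

$$\gamma=\max\{\Delta,\ y-g+1\}\le\mu^*.$$

Undo the merging and apply Lemma 1 to the rounded instance, with the windows $[r_j',y-q_j']$ for the jobs outside $K_k$. Then delay the whole schedule by $g-1$ to restore the release dates. Its value is at most

$$y+\delta_k+2(g-1)\le\gamma+\frac{\Delta}{k+1}+3(g-1)\le\gamma+\frac{\Delta}{k}\le(1+\varepsilon)\gamma.$$

The jobs form $O(k^4)$ classes with equal windows. With a fixed tie-breaking order, the class served by Jackson's rule changes only when a class becomes available or is exhausted. The rule therefore takes $O(n)+k^{O(1)}$ operations. □

In particular, the relative error $1/\log n$ is attainable in polynomial time, even under precedence constraints.

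The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\kappa$ clauses cannot be decided in time $2^{o(\kappa)}$ [19]. It also implies that Subset Sum with $n$ items cannot be decided in time $2^{o(n)}$ times a polynomial in the input length [20].

The latter fact excludes replacing $2^k$ by $2^{o(k)}$ in Theorem 2. Indeed, items of total size $A$ have a subset of size $B\le A$ exactly when they can be scheduled in $[0,A+1]$ around a unit job with the window $[B,B+1]$. By (2), the dual problem of highest order decides this.

The next theorem applies to every lower bound with a guaranteed relative error, and hence also to every approximation scheme. Its proof combines the graph balancing gadget of [21] with a subdivision of the kind used for book embeddings [22,23].

**Theorem 4.** *Assume ETH, and write $x=1/\varepsilon$. For the problem with delivery times, no algorithm computes a number $\gamma$ with $\gamma\le\mu^*\le(1+\varepsilon)\gamma$ in time $2^{o(x/\log x)}$ times a polynomial in the input length. This holds even for independent jobs with $p_j\le386$.*

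**Proof.** Take a 3-SAT formula with $\kappa$ clauses. Replace the occurrences of each variable by copies linked in a cycle of implications. The new formula has size $O(\kappa)$, and every literal occurs at most twice.

*Step 1: an orientation problem.* Create a vertex of capacity $2$ for each literal, and a vertex of capacity $|C|-1$ for each clause $C$. Join complementary literals by an edge of weight $2$, and join each clause to its literals by edges of weight $1$. All degrees are at most three. Call an orientation *admissible* if the weight directed into each vertex is at most its capacity.

Given a satisfying assignment, direct each heavy edge to the false literal. Direct one edge of each clause to a true literal and its other edges to the clause. This orientation is admissible. Conversely, in an admissible orientation every clause sends an edge to a literal, and this literal cannot receive its heavy edge. Declaring the heads of the heavy edges false therefore satisfies the formula.

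An edge of weight $w$ may be replaced by a path whose edges have weight $w$ and whose inner vertices have capacity $w$. Indeed, a directed edge can be replaced by a directed path. Conversely, each inner vertex receives at most one edge, so some end of the path receives an edge, and the original edge can be directed to that end.

*Step 2: a subdivision with eight colors.* Number the edges $0,1,2,\dots$, and label the two half-edges of edge $e$ by $2e$ and $2e+1$. The labels have $z=O(\log\kappa)$ bits. Let $\Lambda_0$ list them so that the half-edges at each vertex are consecutive. Obtain $\Lambda_t$ from $\Lambda_{t-1}$ by a stable sort on the $t$-th lowest bit. Then $\Lambda_z$ is sorted.

For $t=0,\dots,z$, create a layer with one new vertex for each label. Order it as $\Lambda_t$ for even $t$, and in reverse for odd $t$. Place the layers on a line from left to right, and insert each original vertex just before its half-edges in layer $0$. Replace each edge $uv$ by a path that runs from $u$ through the copies of its half-edge in layers $0,\dots,z$, and returns to $v$ through the copies of the other half-edge. The new graph has $O(\kappa\log\kappa)$ vertices. Color its edges as follows:

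- the edges at an original vertex get distinct colors from $\{0,1,2\}$;
- the edges inside layer $z$, which join consecutive vertices, get color $3$;
- an edge between layers $t-1$ and $t$ gets one of the colors $4,\dots,7$, according to the parity of $t$ and the $t$-th lowest bit of its label.

Every color class is a matching whose edges span pairwise nested or disjoint intervals of the line. For colors $0,\dots,3$, the spans are disjoint. Two edges of equal color between the same two layers are nested, because the sort is stable and exactly one of the layers is reversed. Two edges of equal color for different values of $t$ use disjoint pairs of layers.

*Step 3: the jobs.* Denote colors, weights and capacities in the new graph by $c(e)$, $w_e$ and $b_v$, and note that $b_v\le2$. Put $W_v=\sum_{e\ni v}2^{c(e)}$. Give vertex $v$ a time interval of length $3W_v+b_v$. Arrange these intervals from time $0$ in the order of the line. Separate consecutive intervals by one slot, which is the whole window of a unit job. The total length is $T=O(\kappa\log\kappa)$.

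For each edge $e=uv$ with $u$ to the left of $v$, create two jobs of color $c(e)$, with lengths

$$3\cdot2^{c(e)}\qquad\text{and}\qquad3\cdot2^{c(e)}+w_e\le386.$$

Both are released at the start of the interval of $u$, and their deadline is the end of the interval of $v$. An admissible orientation gives a non-preemptive schedule meeting the deadlines: put the longer job at the head of its edge and the shorter one at the tail.

Conversely, take such a schedule. Every edge job lies inside one vertex interval. Let $W_v'$ be the sum of $2^c$ over the jobs in the interval of $v$, where $c$ is the color of the job. From $3W_v'\le3W_v+2$ we get $W_v'\le W_v$. Since $\sum_vW_v'=\sum_vW_v$, equality holds for every $v$.

We show by induction on $c$ that the interval of $v$ contains one job of color $c$ if $v$ is incident with that color, and none otherwise. Subtract the contributions of the smaller colors from $W_v'=W_v$ and reduce modulo $2^{c+1}$. Every vertex incident with color $c$ is then seen to hold an odd number of jobs of this color. There are exactly as many such vertices as such jobs, which completes the induction step.

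Next, the two jobs of an edge $uv$ lie at $u$ and $v$, one at each. This follows by induction on the span of the edge. Any vertex strictly between $u$ and $v$ that is incident with the same color belongs to a nested edge, and its only place for that color is taken by a job of the nested edge.

Direct each edge to the vertex that holds its longer job. The load of the interval of $v$ is $3W_v$ plus the weight directed into $v$, so the orientation is admissible.

*Step 4: the gap.* Put $q_j=T-D_j$, where $D_j$ is the deadline of job $j$. Then $\mu^*\le T$ if the formula is satisfiable, and $\mu^*\ge T+1$ otherwise. Take $\varepsilon=1/(T+1)$. In the first case $\gamma\le T$, and in the second case $\gamma\ge(T+1)^2/(T+2)>T$. Since $T/\log T=O(\kappa)$, the supposed algorithm would decide 3-SAT in time $2^{o(\kappa)}$. □

## 5. The Original Dual and Inverse Problems

We finally note that the two $O(n^2)$ algorithms of [2] can be accelerated by elementary means. The choice of a first job below is the device of [24], and the order of the remaining jobs is classical [25].

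**Theorem 5.** *For independent jobs, $\nu^*$ can be computed in $O(n\log n)$ operations. If $\varphi_j(t)=t-d_j$, the same holds for $\lambda^*$.*

**Proof.** Number the jobs by non-decreasing release dates, and put $t_i=r_i+\sum_{l\ge i}p_l$. If job $j$ is last, the other jobs are finished earliest in this order. The earliest completion time of $j$ in the last position is therefore

$$\max\Big\{r_j+p_j,\ \max_{i<j}t_i,\ p_j+\max_{i>j}t_i\Big\},$$

where empty ranges are omitted. Prefix and suffix maxima give all $n$ values, and hence $\nu^*$, in linear time.

For $\lambda^*$, let $\widetilde C_j(\pi)\le C_j(\pi)$ be the completion times obtained by ignoring all release dates except that of the first job. Given $\pi$, move to the front the last job that starts at its release date. The new sequence $\pi'$ satisfies $\widetilde C_j(\pi')\ge C_j(\pi)$ for every $j$. Hence

$$\lambda^*=\max_\pi\min_j\big(\widetilde C_j(\pi)-d_j\big).$$

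For a fixed first job $f$, an interchange of adjacent jobs shows that the others may be ordered by non-decreasing $d_j-p_j$. Renumber the jobs in this order, and put $u_j=\sum_{i\le j}p_i-d_j$. Then

$$\lambda^*=\max_f\Big(r_f+\min\Big\{p_f-d_f,\ p_f+\min_{j<f}u_j,\ \min_{j>f}u_j\Big\}\Big).$$

Prefix and suffix minima evaluate this expression in linear time. □

## 6. Conclusions

The dual bound of [2] has been extended to a hierarchy that reaches the optimum and has an error estimate at every order. For arbitrary non-decreasing penalties, the order $k$ costs a factor $2^k$ for independent jobs and $2^{O(k)}$ under precedence constraints. For delivery times, this gives approximation schemes with a single-exponential dependence on $1/\varepsilon$. Under ETH, their exponent is optimal up to a logarithmic factor, and it remains open whether this factor can be removed.

The results are theoretical, and no computational experiments have been made. The polynomial factors in Section 3 are large and would probably have to be reduced before the bounds could be used at every node of a branch and bound algorithm.
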